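# Exact Line Search in Distributed Online Learning over Networks: Linear Regret without Randomization and Optimal Regret with It

Claude

*Autonomous unpublished manuscript*

In distributed online optimization over an undirected multiagent network, the local costs change in every round, and the standard no-regret methods shrink their steps over time. Exact line search has been proposed as an alternative. However, an exact search leaves no step size to tune, and it is unclear whether the choice of directions alone can give sublinear regret. We settle this question for smooth strongly convex costs. Every deterministic choice of directions, conjugate or otherwise, has regret $\Omega(T)$, where $T$ is the number of rounds. In contrast, in every dimension greater than one, we construct randomized directions with expected regret $O(D\log T)$ against an oblivious adversary, where $D$ is the diameter of the network. This order is optimal even for algorithms with unrestricted steps. Finally, for a sensor network, we give an explicit and inexpensive method whose regret is logarithmic and independent of the dimension.

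## 1. Introduction

In distributed online optimization, a group of agents makes decisions against time-varying costs. Each agent sees only its own cost and communicates only with its neighbors. Performance is measured by regret, the excess cost over the best fixed decision in hindsight.

The problem is well understood when the step sizes are free. Yan et al. [1] analyzed a distributed subgradient method, and Hosseini et al. [2] gave an online version of distributed dual averaging [3]. Wan et al. [4] obtained nearly matching upper and lower bounds in terms of the spectral gap of the network. For strongly convex costs, the regret is logarithmic in $T$, as it is for a single learner [5, 6].

Xu et al. [7] proposed combining conjugate directions with an exact line search on the newest local cost, in order to avoid diminishing steps. Their algorithm passes the searched value to a dual averaging projection, and their regret proof finally replaces this value by a prescribed sequence $\lambda/\sqrt t$. Their proposal therefore leaves a basic question unanswered: *if the agents actually move to the points found by exact line search, can any choice of directions give sublinear regret?*

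The closest results come from stochastic optimization. Line search on sampled costs converges when those costs share a minimizer [8]. Without this condition, exact convergence has been recovered by forcing the adaptive step to decrease [9–11], which an exact search does not permit. Exact searches along random directions were analyzed in [12], but for one fixed function. We know of no previous sublinear regret bound for undamped exact line search on arbitrary time-varying strongly convex costs.

This paper makes two main contributions. First, we show that all deterministic direction rules have linear regret, on every network. Second, we show that randomized rules attain the optimal order $D\log T$. This separation does not occur in ordinary online convex optimization, where a randomized learner can simply play its mean.

Our construction uses an idea from lazy online learning [13, 14]: against an oblivious adversary only the distribution of each decision matters, so consecutive decisions can be coupled freely. There are two new ingredients. One is a coupling that produces the effect of two line searches with a single search. The other is an entropy argument showing that this coupling fails only $O(\log T)$ times in expectation.

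Section 2 describes the model, and Section 3 presents the algorithm. Section 4 proves the regret bounds, Section 5 treats the sensor network, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2. Preliminaries

This section fixes the model and the tools. Norms are Euclidean, and $B(r)$ is the closed ball of radius $r$ about the origin of $\mathbb R^m$. For an event $E$, we write $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$.

*2.1. Distributed Online Optimization.* There are $n$ agents on a connected undirected graph of diameter $D$, with $D=1$ if $n=1$. In round $t$, agent $i$ plays $x_i(t)\in\mathbb R^m$, observes its cost function $f_{ti}$, and exchanges messages once with its neighbors. With $f_t=\frac1n\sum_jf_{tj}$, its regret is

$$\mathrm{Reg}_i(T)=\sum_{t=1}^Tf_t(x_i(t))-\min_x\sum_{t=1}^Tf_t(x).\tag{1}$$

The agents may share random bits. The adversary is oblivious: it knows the algorithm, but fixes all costs in advance.

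*2.2. Exact Line Search Methods.* In a *line search method*, the agents start at a common, possibly random, point $x(1)\in B(R/2)$, where $R$ is the radius specified in Section 2.3. After observing $f_{ti}$, agent $i$ chooses any direction $d_i(t)$ and computes

$$\hat x_i(t)=x_i(t)+\lambda d_i(t),\qquad \lambda\in\arg\min_{s\ge0}f_{ti}(x_i(t)+s\,d_i(t)).\tag{2}$$

The next decision is formed by one of two rules.

- **Forwarding:** $x_i(t+1)=\hat x_j(t)$, where agent $i$ selects $j$ among itself and its neighbors.
- **Averaging:** $x_i(t+1)=\sum_jp_{ij}\hat x_j(t)$. Here $P=(p_{ij})$ is a fixed symmetric doubly stochastic matrix compatible with the graph, and $\sigma=\|P-\mathbf 1\mathbf 1^\top/n\|<1$.

Neither rule contains an adjustable step size. Under forwarding, every decision is the endpoint of a chain of exact searches. For $n=1$, the two rules coincide.

**Lemma 1.** *For a differentiable strictly convex $f$, the set of points reachable from $x$ by one exact search is*

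$$S_f(x)=\{w:\langle\nabla f(w),w-x\rangle=0\}.\tag{3}$$

*Proof.* A search either stays at $x$ or stops where the directional derivative vanishes. Conversely, $w\in S_f(x)$ is obtained from the direction $w-x$. ∎

*2.3. Constructs and Assumptions.* All costs belong to the class $\mathcal F$ of $C^2$ functions on $\mathbb R^m$ that satisfy:

(i) $\mu I\preceq\nabla^2f\preceq MI$, where $\mu>0$;

(ii) $\|\nabla f(0)\|\le\mu R$.

Put $\kappa=M/\mu$ and $L=8MR$. The class $\mathcal F$ is closed under averaging. Each member has its minimizer in $B(R)$ and is $L$-Lipschitz on $B(7R)$.

Let $m\ge2$ and $f\in\mathcal F$, and suppose that

$$0<M\eta\le\frac{1}{10^4m\kappa^2}.\tag{4}$$

Set $\Lambda=14\kappa(41\kappa)^m$ and $J=(1+2M\eta)^m$, so that $J\le1+4mM\eta\le2$. For $0<\tau<2\eta$, the *proximal point* $x'$ of $x$ is defined by $x'=x-\tau\nabla f(x')$. Let $\mathbb E_\tau$ denote the uniform average over $\tau\in(0,2\eta)$.

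The next lemma says that two searches lead from $x$ to $x'$, through either of two *turning points*. It also provides a search that brings distant points back.

**Lemma 2.** *There are Borel maps $w_\pm(x,\tau)$, defined for $\|x\|\le6R$, and $\Psi(x)$, defined for $6R<\|x\|\le7R$, with the following properties.*

*(a) We have $w_\pm\in S_f(x)\cap B(7R)$ and $x'\in S_f(w_\pm)$. The point $x'$ lies on the segment $[w_-,w_+]$, and $\|w_\pm-x'\|^2\le6\eta L^2/\mu$.*

*(b) We have $\Psi(x)\in S_f(x)\cap B(3R)$.*

*(c) For every Borel $\phi\ge0$, with $x$ ranging over the respective domains,*

$$\mathbb E_\tau\!\int\!\phi(x')\,dx\le J\!\int\!\phi,\qquad \mathbb E_\tau\!\int[\phi(w_+)+\phi(w_-)]\,dx\le72\kappa\!\int\!\phi,\qquad\int\!\phi(\Psi(x))\,dx\le\Lambda\!\int\!\phi .$$

The proof is given in Appendix A.

## 3. Distributed Online Line Search Algorithm

A learner would like to move from $x$ to $x'$, but it has only one search. Suppose that its distribution already has enough mass at a turning point $w$. It can then move some mass from $x$ to $w$ and, simultaneously, an equal mass from $w$ to $x'$. The distribution changes exactly as if the proximal step had been taken. If both turning points carry too little mass, the moving mass stops at them, which spreads the distribution out.

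To make this precise, let $\nu$ be a bounded Borel probability density on $B(7R)$. Let $X\sim\nu$, and let $\tau$ be independent of $X$ and uniform on $(0,2\eta)$. Write $X'$ for the proximal point of $X$, and $w_\pm=w_\pm(X,\tau)$. Define $W$ and $Y$ by the first applicable case.

- **Reset.** If $\|X\|>6R$, put $W=Y=\Psi(X)$.
- **Relay.** If $\nu(w)\ge\nu(X)/16$ for some $w\in\{w_+,w_-\}$, let $W$ be the first such point and put $Y=X'$.
- **Scatter.** Otherwise, draw $W=Y$ from $\{w_+,w_-\}$ with the probabilities that make its conditional mean equal to $X'$.

Put $q=1/(2400\kappa)$. Let $\pi=\mathrm{Law}(W;\text{relay})$ be the law of $W$ restricted to the relay event. Identifying densities with measures, define

$$\begin{aligned}\nu'&=(1-q)\nu+q\,\mathrm{Law}(Y),\\ \Gamma&=q\,\mathrm{Law}(X,W)+q\,\mathrm{Law}((W,Y);\text{relay})+\mathrm{diag}\big((1-q)\nu-q\pi\big),\end{aligned}\tag{5}$$

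where $\mathrm{diag}$ denotes the image under $x\mapsto(x,x)$. Lemma 3 below shows that $\Gamma$ is a coupling of $\nu$ and $\nu'$.

A *step from $x$ with data $(f,\nu,\eta)$* draws $w$ from the conditional law $\Gamma(\cdot\mid x)$ and searches along $w-x$. The algorithm performs such steps at sampled agents, leaving time for each result to reach the whole network. Its parameters are

$$\eta_k=(10^4m\kappa^2M+q\mu k)^{-1},\qquad k\ge0.\tag{6}$$

**Algorithm 1: Distributed Online Line Search (D-OLS).**

1. Let $\nu_1$ be uniform on $B(R/2)$. All agents start at $X_1\sim\nu_1$.
2. Split the rounds into consecutive blocks $I_1,I_2,\dots$ of length $D$. Draw independent fair bits $\xi_0,\xi_1,\dots$. Call block $b$ *active* if $(\xi_{b-1},\xi_b)=(0,1)$.
3. For each $b$, independently draw a uniform round $t_b\in I_b$ and a uniform agent $i_b$.
4. If $b$ is the $k$th active block, then in round $t_b$ agent $i_b$ takes a step from $X_k$ with data $(f_{t_bi_b},\nu_k,\eta_k)$. Call the result $X_{k+1}$, and let $\nu_{k+1}$ be the density $\nu'$ in (5). All other searches use the zero direction.
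5. In every round, each agent adopts the point $X_k$ of largest index available in its neighborhood, together with $k$ and $\nu_k$.

Two consecutive blocks are never both active, and a new point reaches all agents within $D$ rounds. Hence the agent in step 4 does hold $X_k$.

## 4. Regret Bound Analysis

We first state the main results.

**Theorem 1.** *Let $m\ge2$. Algorithm 1 is a line search method with forwarding, and its decisions lie in $B(7R)$. There is an absolute constant $C$ such that, for all costs in $\mathcal F$, all agents $i$, and all $T$,*

$$\mathbb E\,\mathrm{Reg}_i(T)\le C\,m\kappa^4\mu R^2\,D\log(eT).\tag{7}$$

**Theorem 2.** *On every network, costs $f_{ti}(x)=\frac\mu2\|x-c_{ti}\|^2$ with $\|c_{ti}\|\le R$ can force the following lower bounds on $\max_i\mathbb E\,\mathrm{Reg}_i(T)$.*

*(a) For any deterministic line search method, the bound is $\mu R^2T/8$ under forwarding and $3(1-\sigma)^2\mu R^2T/(128n^2)$ under averaging.*

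*(b) For $m=1$ and any randomized line search method with forwarding, the bound is $\mu R^2T/16$.*

*(c) For any distributed algorithm and $T\ge D$, the bound is $c\,\mu R^2D\log(T/D)$, where $c>0$ is absolute.*

Fix $m\ge2$, $\mu$, $M$, and $R$, and let $T\ge\max\{2,D^2\}$. The two theorems show that the minimax regret under forwarding is $\Theta(T)$ for deterministic directions and $\Theta(D\log T)$ for randomized directions. Part (a) covers every conjugate gradient or quasi-Newton formula used in (2). Part (c) adapts the known arguments of [4, 6] and is included to certify optimality.

Four lemmas lead to Theorem 1. The first three concern one step with data $(f,\nu,\eta)$ satisfying (4). Since $\mathbb E[g(X)/\nu(X)]\le\int g$ for $g\ge0$, Lemma 2(c) gives

$$\begin{aligned}\mathbb E[\phi(X')/\nu(X);\text{no reset}]&\le J\textstyle\int\phi,\\ \mathbb E[\phi(W)/\nu(X);\text{no reset}]&\le72\kappa\textstyle\int\phi,\\ \mathbb E[\phi(W)/\nu(X);\text{reset}]&\le\Lambda\textstyle\int\phi.\end{aligned}\tag{8}$$

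**Lemma 3.** *The measure $\Gamma$ is a probability measure with marginals $\nu$ and $\nu'$, concentrated on pairs $(x,w)$ with $w\in S_f(x)$. Moreover, $\nu'$ has a bounded density supported in $B(7R)$.*

*Proof.* On the relay event, $1\le16\nu(W)/\nu(X)$. Applying (8) to $\phi\nu$ gives

$$\int\phi\,d\pi\le16\cdot72\kappa\int\phi\nu .$$

Thus $q\pi\le0.48\,\nu\le(1-q)\nu$, and $\Gamma$ is nonnegative. Its first marginal is $q\nu+q\pi+(1-q)\nu-q\pi=\nu$. Its second marginal is

$$q\,\mathrm{Law}(W)-q\pi+q\,\mathrm{Law}(Y;\text{relay})+(1-q)\nu=\nu',$$

because $W=Y$ outside the relay event. The support statements follow from Lemma 2(a, b) and $x\in S_f(x)$. Finally, (8) gives $\mathbb E\phi(Y)\le\|\nu\|_\infty(J+72\kappa+\Lambda)\int\phi$, so $Y$ has a bounded density. ∎

Let $H(\nu)=-\int\nu\log\nu$, which is finite for a bounded density of bounded support. Let $\varepsilon$ and $p$ be the probabilities of scatter and reset, respectively. The key estimate charges scattering to an increase in entropy.

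**Lemma 4.** *We have*

$$\varepsilon\le\frac2q\big(H(\nu')-H(\nu)\big)+10mM\eta+2p\log\frac{e\Lambda}{M\eta}.\tag{9}$$

*Proof.* Put $U=\nu'(Y)/\nu(X)$. By (5) and the nonnegativity of relative entropy,

$$H(\nu')-H(\nu)=(1-q)\int\nu\log\frac{\nu}{\nu'}-q\,\mathbb E\log U\ \ge\ -q\,\mathbb E\log U.\tag{10}$$

Let $E_2$ be the reset event. Split its complement into the event $E_1$ where $\nu(Y)<\nu(X)/16$ and the remaining event $E_0$. Every scatter belongs to $E_1$. Hence $\varepsilon_1:=\Pr(E_1)\ge\varepsilon$, and $Y=X'$ on $E_0$. By (8),

$$\mathbb E[U;E_0]\le J,\qquad \mathbb E[U;E_2]\le\Lambda.\tag{11}$$

Let $\rho_j$ be the density of $\mathrm{Law}(Y;E_j)$. For $\phi\ge0$,

$$\int\phi\rho_0\le16\,\mathbb E\Big[\frac{\phi(X')\nu(X')}{\nu(X)};E_0\Big]\le32\int\phi\nu .$$

Therefore $\nu'\le2\nu+q(\rho_1+\rho_2)$ almost everywhere. Since $Y\in\{X',W\}$, the definition of $E_1$ and the first two bounds in (8) yield

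$$\mathbb E[U;E_1]\le\frac{\varepsilon_1}8+74\kappa q(\varepsilon_1+p)\le\frac{5\varepsilon_1+p}{32}.\tag{12}$$

For every $a>0$, we have $-\log U\ge1+\log a-aU$. Use $a=1$ on $E_0$, $a=e$ on $E_1$, and $a=M\eta/\Lambda$ on $E_2$. With (11) and (12), this gives

$$\begin{aligned}-\mathbb E\log U&\ge1+\varepsilon_1-p\log\frac{\Lambda}{M\eta}-J-\frac{e(5\varepsilon_1+p)}{32}-M\eta\\&\ge\frac{\varepsilon_1}2-5mM\eta-p\log\frac{e\Lambda}{M\eta}.\end{aligned}$$

The last line uses $5e/32<1/2$ and $J-1\le4mM\eta$. Substitution in (10) proves (9). ∎

**Lemma 5.** *For every $x^*\in B(R)$,*

$$\mathbb E\|Y-x^*\|^2\le\mathbb E\|X-x^*\|^2-2\eta\,\mathbb E\langle\nabla f(X),X-x^*\rangle+4\eta^2L^2+\frac{6\eta L^2}{\mu}\varepsilon-8R^2p.\tag{13}$$

*Moreover, for every $\varphi\in\mathcal F$,*

$$\int\varphi\,\nu'-\int\varphi\,\nu\le\Delta:=4\kappa\eta L^2+10RLp.\tag{14}$$

*Proof.* Condition on $X=x$, and put $g=\nabla f(x)$.

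*Case 1: $\|x\|\le6R$.* Let $h=\nabla f(x')$. Then $\|h\|\le L$, $\|h-g\|\le M\tau L$, and $M\|x-x^*\|\le L$. Expanding $x'=x-\tau h$ gives

$$\|x'-x^*\|^2\le\|x-x^*\|^2-2\tau\langle g,x-x^*\rangle+3\tau^2L^2.$$

Here $\mathbb E\tau=\eta$ and $\mathbb E\tau^2=4\eta^2/3$. Given $(x,\tau)$, the point $Y$ has mean $x'$. Its squared distance from $x'$ is zero for a relay and at most $6\eta L^2/\mu$ for a scatter.

*Case 2: $\|x\|>6R$.* Now $\|x-x^*\|\ge5R$ and $\|Y-x^*\|\le4R$. Also, $2\eta\langle g,x-x^*\rangle\le128M\eta R^2\le R^2$. Hence

$$\|Y-x^*\|^2\le\|x-x^*\|^2-2\eta\langle g,x-x^*\rangle-8R^2.$$

Averaging the two cases proves (13).

For (14), consider the conditional mean of $\varphi(Y)-\varphi(x)$. In Case 1, the move to $x'$ contributes at most $\eta L^2$. By smoothness, the centered displacement $Y-x'$ contributes at most $3\kappa\eta L^2$. In Case 2, the increase is at most $10RL$. Since $q\le1$, (14) follows. ∎

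**Lemma 6.** *Fix $\ell_1,\ell_2,\ldots\in\mathcal F$ and $x^*\in B(R)$. Let $X_1\sim\nu_1$, and obtain $X_{k+1}$ by a step from $X_k$ with data $(\ell_k,\nu_k,\eta_k)$. Put $r_k=\mathbb E\ell_k(X_k)-\ell_k(x^*)$, and let $\Delta_k$ be the quantity in (14). For an absolute constant $C_1$ and all $K\ge1$,*

$$\sum_{k=1}^K(r_k+\Delta_k)\le C_1m\kappa^4\mu R^2\log(eK).\tag{15}$$

*Proof.* By Lemma 3, $X_k\sim\nu_k$. Put $a_k=\mathbb E\|X_k-x^*\|^2$. Strong convexity gives $\mathbb E\langle\nabla\ell_k(X_k),X_k-x^*\rangle\ge r_k+\mu a_k/2$. Combining this with (5), (6), and (13), as in the standard analysis of [5], we obtain

$$r_k\le\frac{a_k}{2q\eta_{k-1}}-\frac{a_{k+1}}{2q\eta_k}+2\eta_kL^2+\frac{3L^2}\mu\varepsilon_k-\frac{4R^2}{\eta_k}p_k.\tag{16}$$

Insert (9) and add $\Delta_k$. We claim that the resulting coefficient of $p_k$ is nonpositive. Put $\theta=M\eta_k$. Since $\log(e\Lambda)\le6m\kappa$ and $\theta\log(1/\theta)\le\sqrt\theta$, condition (4) and $m\ge2$ imply

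$$\frac{6L^2}\mu\log\frac{e\Lambda}\theta\le\frac{R^2}{\eta_k}\,384\kappa\big(6m\kappa\theta+\sqrt\theta\big)\le\frac{3R^2}{\eta_k}.$$

In addition, $10RL\le R^2/\eta_k$, which proves the claim. Consequently,

$$r_k+\Delta_k\le\frac{a_k}{2q\eta_{k-1}}-\frac{a_{k+1}}{2q\eta_k}+\frac{6L^2}{q\mu}\big(H(\nu_{k+1})-H(\nu_k)\big)+33m\kappa L^2\eta_k.$$

The uniform density maximizes entropy on $B(7R)$, so $H(\nu_{K+1})-H(\nu_1)\le m\log14$. Also, $a_1\le4R^2$ and $\sum_{k=1}^K\eta_k\le\log(eK)/(q\mu)$. The sum in (15) is therefore at most

$$\frac{2R^2}{q\eta_0}+\frac{mL^2}{q\mu}\big(6\log14+33\kappa\log(eK)\big).$$

Substituting the values of $q$, $\eta_0$, and $L$ completes the proof. ∎

*Proof of Theorem 1.* Lemmas 1 and 3 show that the algorithm is a line search method whose decisions lie in $B(7R)$. Let $x^*\in B(R)$ minimize $\sum_{t\le T}f_t$. A final incomplete block contributes at most $8RLD$ to the regret, so it suffices to consider the complete blocks.

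Let $K\le T$ be the number of these blocks that are active. Conditionally on the random choices in steps 2 and 3, the sampled costs are fixed. Lemma 6 then applies to them and defines $r_k$ and $\Delta_k$.

Let $k_b$ be one plus the number of active blocks with index at most $b-2$. The point $X_{k_b}$ is independent of $(\xi_{b-1},\xi_b,t_b,i_b)$. Block $b$ is active with probability $1/4$, in which case it performs step number $k_b$. Hence

$$\sum_b\sum_{t\in I_b}\mathbb E\big[f_t(X_{k_b})-f_t(x^*)\big]=4D\,\mathbb E\sum_{k\le K}r_k.\tag{17}$$

During block $b$, agent $i$ plays $X_{k_b}$ or $X_{k_b+1}$. Which one it plays is determined by the choices in steps 2 and 3. The latter occurs only if step $k_b$ is performed in block $b-1$ or $b$. By (14) with $\varphi=f_t$, it then costs at most $\Delta_{k_b}$ more in conditional expectation.

Each step is charged in this way in at most $2D$ rounds. Since $\Delta_k\ge0$,

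$$\mathbb E\,\mathrm{Reg}_i(T)\le4D\,\mathbb E\sum_{k\le K}(r_k+\Delta_k)+8RLD.$$

Lemma 6 now gives (7). ∎

*Proof of Theorem 2.* For the cost $\frac\mu2\|x-c\|^2$, the set (3) is the sphere with diameter $[x,c]$. Let $\bar x(t)$ be the mean decision of the agents.

*(a), forwarding.* Choose $z\in B(R/2)$ with $\|x(1)-z\|=R/2$, and set $c_{ti}=2z-x_i(t)$. By induction, all decisions and all $c_{ti}$ lie on the sphere of radius $R/2$ about $z$. In particular, $\|c_{ti}\|\le R$. The mean of the $c_{ti}$ is $2z-\bar x(t)$, so

$$\frac1n\sum_if_t(x_i(t))-f_t(z)=\frac\mu2\Big(\frac1n\sum_i\|x_i(t)-z\|^2+2\|\bar x(t)-z\|^2\Big).\tag{18}$$

This is at least $\mu R^2/8$ in every round. Because the method is deterministic, these costs can be computed in advance.

*(a), averaging.* Put $\rho=(1-\sigma)R/(8n)$, and choose $z$ at distance $\rho$ from $x(1)$. Set

$$c_{t1}=x_1(t)-2n(\bar x(t)-z),\qquad c_{tj}=x_j(t)\quad(j\ge2).$$

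Only agent 1 can move in the search. Its displacement $s_t$ satisfies $\langle s_t+2n(\bar x(t)-z),s_t\rangle=0$. Since $\bar x(t+1)=\bar x(t)+s_t/n$, it follows that $\|\bar x(t)-z\|=\rho$ and $\|s_t\|\le2n\rho$ for all $t$. Moreover,

$$\|x_j(t)-\bar x(t)\|=\Big\|\sum_{k<t}\big((P^{t-k})_{j1}-\tfrac1n\big)s_k\Big\|\le\frac{2n\rho\sigma}{1-\sigma}.$$

Thus $\|c_{tj}\|\le R/2+2\rho+2n\rho/(1-\sigma)\le R$ for all $j$. The mean of the $c_{tj}$ is again $2z-\bar x(t)$, so (18) holds. Its right side is at least $3\mu\rho^2/2$.

*(b).* Choose $z\in\{\pm R/2\}$ with $\Pr(z\,x(1)\le0)\ge1/2$. Give all agents the same center $c_t$, where the $c_t\in\{\pm R\}$ are independent and have mean $z$. Every decision belongs to $\{x(1),R,-R\}$. Hence

$$\mathbb E[f_t(x_i(t))-f_t(z)]=\tfrac\mu2\,\mathbb E(x_i(t)-z)^2\ge\mu R^2/16.$$

Some fixed sequence of centers therefore attains the stated bound.

Part (c) is proved in Appendix B. ∎

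*Remark.* Two further hypotheses of Theorem 1 are necessary. The proof of (a) works path by path, so randomization does not help if the adversary sees the current decisions. The proof of (b) applies in every dimension to costs that depend only on the first coordinate, so strong convexity cannot be replaced by convexity.

## 5. Application to a Sensor Network

Consider the estimation problem of [2, 7], with $f_{ti}(x)=\frac12\|v_{ti}-Ax\|^2$ and a common observation matrix $A$ of full column rank. Exact search and averaging commute with invertible linear changes of variables. We may therefore assume that $f_{ti}(x)=\frac12\|x-c_{ti}\|^2$, up to an additive constant, with $\|c_{ti}\|\le R$.

Start from $x_i(1)=y_i(1)=0$. Each agent keeps the running estimate

$$y_i(t+1)=\sum_jp_{ij}\Big[\Big(1-\frac1t\Big)y_j(t)+\frac{c_{tj}}t\Big].\tag{19}$$

In round $t$, let $u$ be the unit vector along $y_i(t)-c_{ti}$, or a fixed unit vector if this difference vanishes. Agent $i$ draws a fresh uniform unit vector $\omega\perp u$ and sets

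$$v=\sqrt{1-1/t}\;u+\sqrt{1/t}\;\omega,\qquad d_i(t)=-(I-vv^\top)\nabla f_{ti}(x_i(t)).\tag{20}$$

It then searches exactly and averages. The direction takes $O(m)$ operations to compute.

**Theorem 3.** *For $m\ge2$, this line search method with averaging satisfies*

$$\mathbb E\,\mathrm{Reg}_i(T)\le\Big(10+\frac{2\sqrt n\,\sigma}{1-\sigma}\Big)R^2\log(eT).\tag{21}$$

*Proof.* We first show by induction that $x_i(t)$ has mean $y_i(t)$ and covariance at most $\gamma_tI$. Here $\gamma_1=\gamma_2=0$ and $\gamma_t=8R^2/((m-1)(t-1))$ for $t\ge3$.

Omit the indices. The exact search gives $\hat x=c+vv^\top(x-c)$, that is,

$$\hat x=\Big(1-\frac1t\Big)y+\frac ct+v\langle v,x-y\rangle+\frac{\sqrt{t-1}}t\|y-c\|\,\omega .$$

The vector $x-y$ is centered and independent of $\omega$. Hence the last two terms are centered and uncorrelated. Since $\mathbb E\,\omega\omega^\top=(I-uu^\top)/(m-1)$ and $\|y-c\|\le2R$,

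$$\mathrm{Cov}(\hat x)\preceq\Big(1-\frac1t\Big)\gamma_t\,uu^\top+\frac{\gamma_t+4R^2(1-1/t)}{(m-1)t}(I-uu^\top)\preceq\gamma_{t+1}I,$$

where we used $\gamma_t\le4R^2$. Convex combinations preserve this covariance bound, which completes the induction. It follows that $\mathbb Ef_t(x_i(t))\le f_t(y_i(t))+8R^2/(t-1)$ for $t\ge2$.

Next, (19) gives $y_i(t+1)=\frac1t\sum_{k\le t}\sum_j(P^{t-k+1})_{ij}c_{kj}$. Use bars for averages over the agents. The standard estimate $\sum_j|(P^k)_{ij}-1/n|\le\sqrt n\,\sigma^k$, as used in [3], yields

$$\|y_i(t+1)-\bar y(t+1)\|\le\frac{R\sqrt n\,\sigma}{t(1-\sigma)}.$$

The function $f_t$ is $2R$-Lipschitz on $B(R)$, which contains these estimates. Finally, $\bar y(t+1)$ is the mean of $\bar c_1,\dots,\bar c_t$. The minimum cumulative cost increases in round $t$ by $\frac12(1-1/t)\|\bar y(t)-\bar c_t\|^2$, apart from the additive constant. Thus the regret of $\bar y$ is

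$$\sum_{t\le T}\frac{\|\bar y(t)-\bar c_t\|^2}{2t}\le2R^2\log(eT).$$

Adding the three contributions proves (21). ∎

## 6. Conclusion

Exact line search is compatible with no-regret learning, but only through randomization. For smooth strongly convex costs in dimension at least two, the minimax regret under forwarding is $\Theta(T)$ with deterministic directions and $\Theta(D\log T)$ with randomized ones. For least-squares costs with a common observation matrix, a simple method attains logarithmic regret under ordinary averaging.

Algorithm 1 establishes the minimax rate and is not meant to be efficient. It uses entire cost functions, transmits densities, and has large constants. We have not determined the optimal dependence on $m$ and $\kappa$, or whether logarithmic regret holds for all of $\mathcal F$ under a fixed averaging matrix when $n\ge2$.

## Appendix

### A. Proof of Lemma 2

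*A family of diffeomorphisms.* For a skew-symmetric matrix $Q$, put $\Phi_Q(w)=w+Q\nabla f(w)$. Then $w\in S_f(\Phi_Q(w))$. For all $a$ and $b$, skew symmetry gives

$$\mu\|a-b\|^2\le\langle\nabla f(a)-\nabla f(b),\Phi_Q(a)-\Phi_Q(b)\rangle\le M\|a-b\|\,\|\Phi_Q(a)-\Phi_Q(b)\|.$$

So $\Phi_Q$ is injective and has closed image. With $G=\nabla^2f(w)$, its Jacobian determinant is $\det(I+G^{1/2}QG^{1/2})$. The matrix $G^{1/2}QG^{1/2}$ is skew-symmetric, so this determinant lies in $[1,(1+M\|Q\|)^m]$. The image is therefore also open, and $\Phi_Q$ is a diffeomorphism of $\mathbb R^m$. For $\phi\ge0$,

$$\int\phi\circ\Phi_Q\le\int\phi,\qquad\int\phi\circ\Phi_Q^{-1}\le(1+M\|Q\|)^m\int\phi.\tag{A.1}$$

*A family of matrices.* For each $N\ge2$, we need a set $\mathcal A_N$ of at most $N$ skew-symmetric matrices, each an isometry on its range. We require every vector $h$ to lie within distance $\|h\|\sin(\pi/2N)$ of one of these ranges.

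For even $m$, one orthogonal skew-symmetric matrix suffices. For odd $m$, take one such matrix on the orthogonal complement of each vector $(\cos(k\pi/N),\sin(k\pi/N),0,\dots,0)$, $1\le k\le N$, and extend it by zero. Below, we always select the first suitable matrix in a fixed order.

*Turning points.* Fix $x'$ and put $h=\nabla f(x')$. If $h=0$, which occurs at one point only, set $w_\pm=x'$. Otherwise choose $A\in\mathcal A_2$ with $\|Ah\|^2\ge\|h\|^2/2$. Define

$$w(r)=x'+rAh,\qquad a(r)=\frac{\langle\nabla f(w(r)),Ah\rangle}{\|h\|^2},\qquad b(r)=\frac{\langle\nabla f(w(r)),h\rangle}{\|h\|^2}.$$

Then $a(0)=0$, $\mu/2\le a'\le M$, $b(0)=1$, and $|b'|\le M$. Put $r_0=\sqrt{6\eta/\mu}$. By (4), $Mr_0\le1/50$. For $|r|\le r_0$, we therefore have $1/2\le b\le3/2$, and $\psi(r)=ra(r)/b(r)$ satisfies

$$\psi(0)=0,\qquad\psi(r)\ge\frac{\mu r^2}3,\qquad|\psi'(r)|\le4M|r|+4M^2r^2\le6M|r|.\tag{A.2}$$

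In particular, $\psi(\pm r_0)\ge2\eta$. Let $r_-<0<r_+$ be the roots of $\psi(r)=\tau$ nearest to zero on each side, and put $w_\pm=w(r_\pm)$. These choices are Borel, and $x'\in[w_-,w_+]$. Since $x=x'+\tau h$,

$$\langle\nabla f(w(r)),w(r)-x\rangle=\|h\|^2\big(ra(r)-\tau b(r)\big).$$

Hence $w_\pm\in S_f(x)$. Also, $x'\in S_f(w_\pm)$ because $\langle h,Ah\rangle=0$.

Monotonicity of the gradient gives $\langle\nabla f(x)-h,h\rangle\ge0$, so $\|h\|\le\|\nabla f(x)\|\le L$. Thus $\|w_\pm-x'\|\le r_0L$ and $\|w_\pm-x\|\le(r_0+2\eta)L<R$. This proves (a).

*Volume bounds.* The map $x'\mapsto x'+\tau\nabla f(x')$ is a diffeomorphism with Jacobian determinant at most $J$. This gives the first bound in (c).

For fixed $x'$, neither $A$ nor $\psi$ depends on $\tau$. For a Borel set $E$, we have $\{\tau:r_\pm\in E\}\subseteq\psi(E)$, and the measure of $\psi(E)$ is at most $\int_E|\psi'|$. Applying this on each side of zero and using (A.2), we get

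$$\mathbb E_\tau[\phi(w_+)+\phi(w_-)]\le\frac1{2\eta}\sum_{A\in\mathcal A_2}\int_{-r_0}^{r_0}6M|r|\,\phi(\Phi_{rA}(x'))\,dr.$$

By (A.1), the integral of the right side over $x'$ is at most

$$2\cdot\frac{6Mr_0^2}{2\eta}\int\phi=36\kappa\int\phi.$$

Changing variables from $x$ to $x'$ for each $\tau$ costs a factor $J\le2$. This gives the second bound in (c).

*The reset map.* Let $c$ minimize $f$, and take $N=\lceil4\pi\kappa\rceil\le14\kappa$. Choose $A\in\mathcal A_N$ whose range is within distance $\|x-c\|/(8\kappa)$ of $x-c$. Put $\Psi(x)=w=\Phi_{40A/\mu}^{-1}(x)$. Then $w\in S_f(x)$, and summing (A.1) over $\mathcal A_N$ gives the third bound in (c).

Write $g=\nabla f(w)$ and $\theta=\|w-c\|/\|x-c\|$. Since $g\perp x-w$,

$$\mu\|w-c\|^2\le\langle g,w-c\rangle=\langle g,x-c\rangle\le\Big(\|Ag\|+\frac{\|g\|}{8\kappa}\Big)\|x-c\|.$$

Here $\|Ag\|=\mu\|x-w\|/40$ and $\|g\|\le M\|w-c\|$. Hence $\theta^2\le(1+\theta)/40+\theta/8$, which implies $\theta\le1/4$. Thus $\|w\|\le R+8R/4=3R$, proving (b). ∎

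### B. Proof of Theorem 2(c)

We use the following consequence of [6]. There is an absolute $c_0>0$ such that every deterministic learner, facing $K\ge1$ costs $\frac12\|x-c_k\|^2$ with $\|c_k\|\le1$, has regret at least $c_0\log(K+1)$ on some sequence.

Put $s=\lceil D/2\rceil$. Take two agents at distance $D$. One of them, say $i$, is at distance at least $s$ from every member of some set $V_0$ of at least $n/2$ agents. If $n=1$, take $V_0=\{i\}$.

Form $K=\lfloor T/s\rfloor$ blocks of $s$ rounds. In block $k$, give the agents in $V_0$ the center $Rc_k$, and give the others the center $0$. Up to a constant, the global cost is $\frac\mu2\|x-\theta Rc_k\|^2$, where $\theta=|V_0|/n\ge1/2$.

Information about $c_k$ cannot affect the decisions of agent $i$ during block $k$. The average of its expected decisions over that block is therefore a deterministic function of $c_1,\dots,c_{k-1}$. By convexity and the cited bound, some sequence forces expected regret at least

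$$s\,\mu\theta^2R^2c_0\log(K+1)\ \ge\ \frac{c_0}8\,\mu R^2D\log(T/D).$$

In any remaining rounds, center all costs at the minimizer of the preceding total cost. This cannot decrease the regret. ∎
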